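# Summation versus maximization in two-sample partition tests: sharp sample size exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample tests of Heller, Heller, Kaufman, Brill and Gorfine score every partition of the ranks into $m$ cells, aggregate by summation or maximization, and take the smallest $p$-value over $m$. We determine their worst-case sample sizes for the likelihood ratio score, equiprobable groups, arbitrary continuous distributions, and $m$ up to half the sample size. Suppose that a rank test designed for the alternative detects it with $n$ observations. Up to logarithmic factors, summation then needs at most $n^{3/2}$ observations and maximization at most $n^{4/3}$. Explicit examples show that neither exponent can be lowered, at significance levels $\exp(-\mathrm{polylog}\,n)$, by any choice of $m$ in this range. At such levels, everything that summation detects with $n$ observations and at most $\sqrt n$ cells is detected by maximization with $n\,\mathrm{polylog}\,n$ observations. In the other direction, the worst-case loss is exactly the power $3/2$.

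**Keywords:** Two-sample test; Rank test; Sample space partitions; Sample complexity; Lower bound.

## 1 Introduction

A consistent two-sample test eventually detects every difference between two distributions. Consistency does not say how many observations this takes, so it cannot decide between two consistent tests. Heller et al. (2016) proposed two such tests, one based on sums and one on maxima. Their simulations led them to prefer summation unless the difference is expected to be very local. We ask how large a sample each test can require, compared with the other and with the best rank test for the alternative at hand.

### 1.1 Review of two-sample tests based on partitions

The Kolmogorov–Smirnov and Anderson–Darling statistics respectively maximize and sum over partitions into two cells. Thas and Ottoy (2004) extended the sum to $m$ cells. Jiang et al. (2015) maximized a penalized likelihood ratio over partitions of all sizes.

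Heller et al. (2016) gave polynomial-time algorithms for both aggregations, and combined the partition sizes $m\le m_{\max}$ through the minimum $p$-value. For sample size $N$, their consistency theorem for the combined tests requires $m_{\max}=o(\sqrt N)$ for summation and $m_{\max}=o(N)$ for maximization. It gives no rates.

### 1.2 Review of sample size comparisons

Most rates in the literature concern a specified class of alternatives. Kim et al. (2022) treat permutation tests over smoothness classes, and Arias-Castro et al. (2018) treat rank scans for local anomalies. Diakonikolas et al. (2015) find the sample complexity for differences that are visible on $k$ intervals. They also show that the runs statistic detects differences finer than the spacing of the data, an idea that we use below.

In linear models, sums of squares suit dense signals, maxima suit very sparse ones, and each fails in the other's regime (Arias-Castro et al., 2011). We shall see that a maximum over partitions behaves differently, since it also detects dense signals.

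Our benchmark is borrowed from Acharya et al. (2012). For categorical data, they compare a single test with the best symmetric test designed for the given distributions, and obtain upper and lower exponents $3/2$ and $7/6$. Their tests ignore the order of the sample space, and their results do not cover the statistics studied here.

### 1.3 Overview of this paper

Section 2 states the upper bounds, the matching lower bounds at small significance levels, and the direct comparison of the two tests. Section 3 describes the examples behind the lower bounds, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 The tests and the main results

We observe $N$ independent copies of $(X,Y)$. The label $X$ equals $\pm1$ with equal probabilities, and given $X=\pm1$ the variable $Y$ has a continuous distribution function $F_\pm$. The *position* $U=\{F_+(Y)+F_-(Y)\}/2$ is uniform on $[0,1]$ and almost surely gives the same ranks as $Y$. An alternative is therefore described by
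$$f(u)=E(X\mid U=u),\qquad |f|\le1,\qquad \int_0^1 f=0 .$$

Let $Z=(Z_1,\dots,Z_N)$ list the labels in increasing order of $Y$, and let $P_f$ be its law. Under $P_0$ the labels are independent fair signs. A *rank test* is a possibly randomized function of $Z$. Let $n_*(f)$ be the smallest sample size at which some rank test has level $0.05$ and power at least $0.95$ against $f$.

**The statistics.** A cell $C$ is an interval of ranks, and $\bar Z_C$ is its mean label. Its score is
$$t_C=|C|\,\phi(\bar Z_C),\qquad \phi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).$$
For a partition $\mathcal I$ into cells, put $T^{\mathcal I}=\sum_{C\in\mathcal I}t_C$. Let $S_m$ be the average, and $M_m$ the maximum, of $T^{\mathcal I}$ over all partitions into $m$ cells. Given the number $N_1$ of positive labels, these are increasing affine functions of the likelihood ratio statistics of Heller et al. (2016). They thus have the same exact permutation $p$-values, which we denote by $p_m$.

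The *summation test* and the *maximization test* calibrate the corresponding statistic $\min_{2\le m\le m_{\max}}p_m$ by permutation. Unless stated otherwise, $m_{\max}=\lfloor N/2\rfloor$. At level $\alpha$, each test rejects whenever $\min p_m\le\alpha/N$, and rejects only if $\min p_m\le\alpha$.

In the following theorems, $A$ is a sufficiently large absolute constant and $0<\alpha\le0.05$.

**Theorem 2.1.** *Let $f$ be any alternative and put $n_*=n_*(f)$. At level $\alpha$:*

1. *the summation test has power at least $0.95$ whenever $N\ge n_*^{3/2}\log^A(n_*/\alpha)$;*
2. *the maximization test has power at least $0.95$ whenever $N\ge n_*^{4/3}\log^A(n_*/\alpha)$.*

The proof is in Appendix D.

**Theorem 2.2.** *For every sufficiently large $N$ there are alternatives $f_1$ and $f_2$ with the following properties.*

1. *With $N$ observations from $f_1$, with probability at least $1-1/N$, the $p$-values of all the $S_m$, $2\le m\le N/2$, exceed $\exp(-\log^AN)$. Yet the maximization test at level $\alpha$ has power at least $0.95$ at every sample size above $N^{2/3}\log^A(N/\alpha)$.*
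2. *With $N$ observations from $f_2$, with probability at least $1-1/N$, the $p$-values of all the $M_m$, $2\le m\le N/2$, exceed $\exp(-\log^AN)$. Yet $n_*(f_2)\le AN^{3/4}\log^2N$.*

The proof is in Appendix E. Taking $\alpha=\exp(-\log^AN)$ shows that Theorem 2.1 becomes false if either exponent is lowered, whatever power of the logarithm is allowed. The bounds hold simultaneously in $m$, so no rule for selecting the partition size can help.

Together, the two theorems also show that summation can need the power $3/2$ of the sample size that suffices for maximization, and never needs more, up to logarithms. The next theorem gives the reverse comparison. It covers the whole range of $m_{\max}$ in the consistency theorem of Heller et al. (2016) for the summation test.

**Theorem 2.3.** *Let $f$ be any alternative and let $n\ge A$. Suppose that the summation test with $n$ observations, $m_{\max}\le\sqrt n$ and level $\exp(-\log^An)$ has power at least $0.05$ against $f$. Then the maximization test at level $\alpha$ has power at least $0.95$ whenever $N\ge n\log^A(n/\alpha)$.*

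The proof is in Appendix F.

## 3 The two examples

Let $\psi$ equal $1$ on $[0,\frac12)$, $-1$ on $[\frac12,1)$, and $0$ elsewhere. The examples are
$$f_1(u)=\psi\big(N^{2/3}(u-\tfrac12)\big),\qquad f_2(u)=\mu\sum_{j=0}^{s-1}\psi(s^2u-j),\quad s=\lceil N^{1/4}\rceil,\quad \mu=\frac1{s\log N}.$$

Informally, $f_1$ produces two runs of length of order $N^{1/3}$. The statistic $M_3$ finds them at once. A random coarse partition rarely cuts near them, and a fine partition buries them in the noise of its other cells.

The alternative $f_2$ consists of $s$ adjacent weak bumps, none of them significant alone. The maximization statistics make almost no use of their adjacency, because scattering the bumps over $[0,1]$ costs only $2s$ additional cells. Once scattered at random, the bumps are statistically close to the null hypothesis.

**Remark 3.1.** One can improve on maximization for $f_2$ without knowing the alternative. Apply the summation test to the $K$ smallest observations for every $K$, with a Bonferroni correction. The $K$ observations in $[0,1/s]$ form, after rescaling, a sample from $\mu\sum_{j<s}\psi(su-j)$. By Lemmas A.1(iv) and B.1 with $m=s$, this is detected once $K$ exceeds $s^{5/2}$ times a logarithmic factor. A total of $N^{7/8}$ observations therefore suffices, up to logarithms.

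## 4 Discussion

Our results ignore logarithmic factors, so they do not conflict with simulations that favour summation at a few hundred observations. They show that, in the setting of Theorem 2.3, its advantage is at most polylogarithmic, while its disadvantage can be polynomial.

Theorem 2.1 holds at every level $\alpha\le0.05$. The lower bounds and the hypothesis of Theorem 2.3 use levels of the form $\exp(-\log^AN)$, and we have not proved fixed-level versions. We do not know whether Theorem 2.3 extends to summation with more than $\sqrt n$ cells. Our upper bounds for maximization use partition sizes up to $N/2$, where the test contains the runs test. Unequal group probabilities and Pearson's score are not treated.

## Appendix A. Preliminary bounds

Throughout, $N$ is large, $c>0$ is an absolute constant, and $\lesssim$ hides absolute constants. We write $\mathrm{polylog}$ for a fixed power of $\log N$, and $\Lambda$ for a fixed power of $\log(N/\alpha)$. These powers may increase from line to line.

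We have $\phi(u)=\sum_{j\ge1}u^{2j}/\{2j(2j-1)\}$, so $u^2/2\le\phi(u)\le u^2$. By convexity, refining a partition cannot lower its score. Chernoff's bound gives $P_0(t_C\ge x)\le2e^{-x}$. Also $E_0S_m\le m$ and $E_0M_m\lesssim m\log N$.

No cell mean satisfies $1-2/N<|u|<1$. On those two intervals, replace $\phi(u)-u^2/2$ by its chords. This changes no statistic, keeps $\phi(u)-u^2/2$ convex, and gives $|\phi'(u)|\lesssim|u|\log N$ for the one-sided derivatives. As functions on $[-1,1]^N$, both $T^{\mathcal I}$ and $S_m$ are then convex, and
$$\|\nabla T^{\mathcal I}\|^2\lesssim T^{\mathcal I}\log^2N,\qquad \|\nabla S_m\|^2\lesssim S_m\log^2N. \tag{A.1}$$
Inserting or deleting one label changes $t_C$ by $O(\gamma_C)$, where $\gamma_C=(|\bar Z_C|+1/|C|)\log N$. For a partition into $m$ cells,
$$\sum_{C\in\mathcal I}|C|\gamma_C^2\lesssim(m+T^{\mathcal I})\log^2N. \tag{A.2}$$

Under every alternative, $N_1$ is binomial$(N,\frac12)$. With probability at least $1-2/N$, its observed value has probability at least $N^{-2}$. In that case,
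$$\text{each permutation $p$-value is at most $N^2$ times the corresponding $P_0$ tail probability.}\tag{A.3}$$

**Lemma A.1.** *Let $T$ be $S_m$ or $M_m$, with $2\le m\le N/2$.*

*(i) $P_0(T\ge E_0T+x)\le\exp[-cx^2/\{(E_0T+x)\log^2N\}]$ for $x>0$.*

*(ii) $\operatorname{Var}_fT\lesssim(m+E_fT)\log^3N$.*

*(iii) With $P_f$-probability at least $1-N^{-10}$, $|S_m-E_fS_m|\le(m+E_fS_m)^{1/2}\,\mathrm{polylog}$.*

*(iv) If $E_fT-E_0T\ge\Lambda\sqrt m$, then $P_f(p_m\le\alpha/N)\ge0.95$.*

*Proof.* We use the following inequality of Boucheron et al. (2009). Let $T\ge0$ be a function of independent variables, and let $T_i$ be its infimum over the $i$th variable. If $\sum_i(T-T_i)^2\le aT$, then $P(T\ge ET+x)\le\exp\{-x^2/(2aET+ax)\}$. Convexity and (A.1), applied to an optimal partition in the case of $M_m$, give $a\lesssim\log^2N$. This proves (i).

For $M_m$, regard an optimal partition as a partition of $[0,1]$, and resample one observation. The score falls by $O(\gamma_C+\gamma_{C'})$ at most, where $C$ loses the observation and $C'$ receives it. Except with probability $N^{-8}$, all spacings of the positions are $O(\log N/N)$. Then $C'$ is chosen with probability $O(|C'|\log N/N)$. The Efron–Stein inequality and (A.2) give (ii) for $M_m$.

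For $S_m$, let $\Delta_i$ be its change when observation $i$ is deleted. We claim that
$$\sum_i\Delta_i^2\lesssim(m+S_m)\log^2N. \tag{A.4}$$
Fix the data and take $\mathcal I$ uniformly at random. Let $g$ be the gap following observation $i$ in rank order, or the preceding gap if it is last. The gap is cut with probability $(m-1)/(N-1)\le\frac12$. Given that it is uncut, deleting the observation yields a uniform partition of the shorter sequence. By (A.2), the change in the cell containing the observation contributes an admissible amount to (A.4).

It remains to bound
$$S_m-E(T^{\mathcal I}\mid g\text{ uncut})=P(g\text{ cut})\{E(T^{\mathcal I}\mid g\text{ cut})-E(T^{\mathcal I}\mid g\text{ uncut})\}.$$
Choose $m-2$ random cuts other than $g$, and then add either $g$ or another random gap. Each addition raises the score by between zero and the total score of the two new cells. The display is therefore at most $y_g+O(S_m/N)$ in absolute value, where $y_g=E[(t_C+t_{C'});\,g\text{ cut}]$ and $C,C'$ adjoin $g$. Now $\sum_gy_g\le2S_m$. Since $t_C\le|C|$, we also have $y_g\lesssim1$ and $S_m\le N$. This proves (A.4).

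Reveal the observations one at a time. The martingale differences of $S_m$ are $d_i=E(\Delta_i\mid\mathcal F_i)-E(\Delta_i\mid\mathcal F_{i-1})$. For $q\ge2$, Burkholder's (1988) inequality gives $\|\sum d_i\|_q\le q\|\sum d_i^2\|_{q/2}^{1/2}$. The dual of Doob's inequality gives $\|\sum E(V_i\mid\mathcal F_i)\|_r\le r\|\sum V_i\|_r$ for $V_i\ge0$ and $r\ge1$. Hence
$$\|S_m-E_fS_m\|_q\lesssim q^{3/2}\log N\,\|m+S_m\|_{q/2}^{1/2}.$$
Taking $q=2$ gives (ii). Taking $q=10\log N$, solving for the left side, and applying Markov's inequality gives (iii).

Finally, (iv) follows from (ii) and Chebyshev's inequality, together with (i) and (A.3). ∎

**Measures of signal.** Extend $f$ by zero outside $[0,1]$. Put
$$D(x)=\int_0^xf,\qquad \Delta_uD(x)=D(x+u)-D(x),\qquad d(h)=\sup_{0<u\le h}\|\Delta_uD\|_\infty .$$
For a scalar or vector function $g$, define
$$e_g(h,L)=\frac1h\sup_{0<u\le h}\ \sup_{W}\Big(\int_W\Big\|\int_x^{x+u}g\Big\|^2dx\Big)^{1/2},$$
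where $W$ ranges over intervals of length $L$. Write $e(h,L)=e_f(h,L)$ and $e(h)=e(h,\infty)$.

The function $he_g(h,L)$ is nondecreasing in $h$. The triangle inequality gives $e_g(h',L)\le2e_g(h,L)$ for $h'\ge h$. Averaging $\|\Delta_vD\|_2\le\|\Delta_uD\|_2+\|\Delta_{|u-v|}D\|_2$ over $u\in[0,h]$ gives, for $h\le1$,
$$e(h)^2\lesssim h^{-3}\iint_{0<x<y<1,\ y-x<h}\{D(y)-D(x)\}^2dx\,dy+h^{-2}\int_0^h\{D(y)^2+D(1-y)^2\}\,dy. \tag{A.5}$$

## Appendix B. The summation statistics

**Lemma B.1.** *Put $\delta_m=E_fS_m-E_0S_m$. For $40\le m\le N/2$ we have $\delta_m\gtrsim Ne(1/m)^2$. For $2\le m\le N/2$,*
$$\delta_m\lesssim1+Ne(1/m)^2\log N+mN\int_0^1\frac{D(y)^2+D(1-y)^2}{y}\exp(-cmy)\,dy. \tag{B.1}$$
*Moreover, $E_f\sum_{i<N}Z_iZ_{i+1}\gtrsim Ne(1/N)^2$.*

*Proof.* Take a cell of length $l$. Condition on the positions immediately before and after it, using $0$ and $1$ at the ends. Its label sum is then a sum of $l$ independent signs with mean $\mu_C$, the average of $f$ between these positions.

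By the series for $\phi$, the excess of its conditional mean score over the null mean is a polynomial in $\mu_C^2$ with nonnegative coefficients. Its lowest term is $(l-1)\mu_C^2/2$, and its value at $1$ is at most $l$. The excess therefore lies between $(l-1)\mu_C^2/2$ and $l\mu_C^2$.

An interior cell occurs in a random partition with probability $\binom{N-2-l}{m-3}/\binom{N-1}{m-1}$. For an edge cell the probability is $\binom{N-1-l}{m-2}/\binom{N-1}{m-1}$. With $\rho=m/N$, these are $O(\rho^2\exp(-\rho l))$ and $O(\rho\exp(-\rho l))$. If $m\ge40$ and $l\le10/\rho$, they are at least $c\rho^2$ and $c\rho$.

Pairs of positions $x<y$ have intensity $N(N-1)$. The number $l$ of positions between them is binomial$(N-2,u)$, where $u=y-x$. For edge cells, the intensity is $N$ and $l$ is binomial$(N-1,u)$. In both cases,
$$E(l-1;\ 2\le l\le10/\rho)\gtrsim\min(Nu,N^2u^2)\ge Nmu^2\qquad(u\le1/m).$$
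With (A.5), this proves the lower bound on $\delta_m$.

For the upper bound, use $E\{l\exp(-\rho l)\}\le Nu\exp(-cmu)$. Edge cells give the last term of (B.1). Interior cells give at most a constant times
$$m^2N\int_0^1u^{-1}\exp(-cmu)\,\|\Delta_uD\|_2^2\,du .$$
Bound $\|\Delta_uD\|_2$ by $u$ for $u<N^{-2}$, and by $(u+1/m)e(1/m)$ otherwise.

Finally, for $C=\{i,i+1\}$, the conditional mean of $Z_iZ_{i+1}$ is $\mu_C^2$. Since $P(l=2)\gtrsim N^2u^2$ for $u\le1/N$, the last claim follows from (A.5) with $h=1/N$. ∎

**Lemma B.2.** *Suppose that $\delta_m\le\sqrt m\log^2N$ for $2\le m\le m_{\max}\le N/2$. With $P_f$-probability at least $1-1/N$, the $p$-values of all these $S_m$ exceed $\exp(-\mathrm{polylog})$.*

*Proof.* Call $k$ *typical* if $|k-N/2|\le\sqrt N\log N$. By Lemma A.1(iii), with the stated probability $N_1$ is typical and all $S_m\le E_0S_m+\sqrt m\log^aN$, for an absolute $a$. We bound the conditional null probability of exceeding this value from below.

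We use the random sign mixture of Ingster (1987). Let $r=m$ if $m\ge40$, and $r=1$ otherwise. With independent fair signs $\sigma_j$, put
$$f_\sigma(u)=\nu\sum_{j=0}^{r-1}\sigma_j\psi(ru-j),\qquad N\nu^2=\sqrt m\log^bN,$$
where $b$ is a large constant. The likelihood ratio of the mixture has null second moment at most
$$E\Big(1+\int f_\sigma f_{\sigma'}\Big)^N\le\cosh^r(N\nu^2/r)\le\exp(\mathrm{polylog}).$$

Every $f_\sigma$ shifts the mean of $S_m$ by at least $cN\nu^2$. For $m\ge40$ this is Lemma B.1. For $m<40$, use the edge cells of lengths between $N/8$ and $N/4$ in its proof.

By Lemma A.1(iii), the event that $N_1$ is typical and $S_m\ge E_0S_m+\sqrt m\log^{b-1}N$ has mixture probability at least $\frac12$. By Cauchy–Schwarz, its null probability is at least $\exp(-\mathrm{polylog})$. The same holds conditionally on $N_1=k'$ for some typical $k'$.

To pass to any other typical $k$, flip $|k-k'|$ randomly chosen labels of the appropriate sign. This maps one conditional null law to the other. Each label is flipped with probability $O(\log N/\sqrt N)$. By convexity, (A.1) and Markov's inequality, $S_m$ falls by at most $O(\sqrt{S_m}\log^2N)$ with probability at least $\frac12$. For large $b$, it then remains above $E_0S_m+\sqrt m\log^aN$. ∎

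## Appendix C. The maximization statistics

We first find the null size of $M_m$. A union bound over all partitions gives the leading term $m\log(N/m)$. The correct term is half of that, and the later arguments need this constant.

**Lemma C.1.** *Each statement holds with probability at least $1-N^{-10}$.*

*(i) Suppose that the labels are independent, with $|\sum_{i\in C}EZ_i|\le(|C|/\log N)^{1/2}$ for all cells. Then all $t_C\le14\log N$, and any $j$ consecutive cells of total length $L$ have total score at most*
$$\tfrac j2\log(L/j)+O(j\log\log N+\log N).$$

*(ii) Under $P_0$, for all $m,j\ge1$ with $m+j\le N^{4/5}$,*
$$M_{m+j}\ge M_m+\tfrac j2\log\frac N{m+j}-O(j\log\log N+\log N).$$

*Proof.* (i) We have $E\exp(\theta Z_i)\le\cosh\theta\,\exp(EZ_i\tanh\theta)$. Chernoff's bound therefore gives
$$P(t_C\ge x)\le2\exp\{-x+(2x/\log N)^{1/2}\}.$$
Hence all $t_C\le14\log N$ except with probability $N^{-11}$, and $E\exp\{\min(t_C,14\log N)\}\lesssim\log N$.

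Let $\lambda_i$ be the length of the $i$th cell, rounded down to a power of two. Let $\kappa$ be a power of two of order $\log^2N$. Keep the outer endpoints fixed. Round the cut between cells $i$ and $i+1$ down to a multiple of $\max\{1,\min(\lambda_i,\lambda_{i+1})/\kappa\}$.

Only cells of length $l>\kappa$ change. When all scores are at most $14\log N$, such a cell has mean $O(\sqrt{\log N/l})$. Its sum changes by $O(\sqrt{l\log N/\kappa})$ and its length by $O(l/\kappa)$. Its score thus changes by $O(1)$.

Given the endpoints and the $\lambda_i$, the number of rounded configurations is at most
$$(4\kappa)^j\prod_{i<j}\max(1,\lambda_i/\lambda_{i+1}).$$
Group the factors in pairs, using $\max(1,x/y)\max(1,y/z)\le x+y$ for $x,y,z\ge1$. An unpaired last factor is at most $\lambda_{j-1}$. The arithmetic–geometric mean inequality bounds the product by $\exp(O(j))(L/j)^{j/2}$.

There are at most $N^2(2\log N)^j$ choices of the endpoints and the $\lambda_i$. For each configuration, the truncated scores sum to more than $y$ with probability at most $\{O(\log N)\}^j\exp(-y)$, by independence. A union bound proves (i).

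(ii) Let $l$ be the largest integer with $2^{-l}\lfloor N/l\rfloor\ge10(m+j)\log^3N$. Divide the ranks into blocks of length $l$. By Chernoff's bound, at least $5(m+j)\log^3N$ blocks are entirely positive. In an optimal $m$-cell partition, at most $m(1+\log^3N)$ of these contain a cut or lie in a cell shorter than $\log^3N$.

Isolate $\lfloor j/2\rfloor$ of the others, adding at most $j$ cells. The gain from refining a cell is the length-weighted sum of the Kullback–Leibler divergences of its parts from the whole. Each isolated block in $C$ thus gains $l\log\{2/(1+\bar Z_C)\}$. Here $|\bar Z_C|\lesssim1/\log N$, so the gain is at least $\log\{N/(m+j)\}-O(\log\log N)$. ∎

**Proposition C.2.** *If the maximization test at level $\alpha$ has power below $0.95$ against $f$, then*
$$d(h)^2\le\frac{\Lambda h}N\quad(h>0),\qquad e(1/k)^2\le\frac{\Lambda(\sqrt k+kN^{-1/4})}N\quad(1\le k\le N). \tag{C.1}$$

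*Proof.* The bounds are trivial when $\Lambda\ge N$. We may therefore assume that $N$ is large and that $\log(N/\alpha)$ is below any fixed positive power of $N$.

**Step 1: scans and runs.** Suppose that an interval $J\subset[0,1]$ has $N(\int_Jf)^2>\Lambda|J|$. Then $N|J|>\Lambda$. By Chebyshev's inequality, its observations form a cell with score at least $c\Lambda$ with probability at least $0.99$. The statistic $M_3$ is at least that score, and $P_0(M_3\ge3x)\le2N^2\exp(-x)$. By (A.3), the test would have power at least $0.95$. This proves the bound on $d$.

Let $R$ be the number of runs. Then $\sum Z_iZ_{i+1}=N+1-2R$, which has variance $O(N)$ by Efron–Stein. Also, $M_m$ takes its largest possible value $N\log2$ exactly when $R\le m$. Thus, when $R\le N/2$, the $p$-value at $m=\max(R,2)$ is a tail probability of the runs statistic. Lemma B.1, Hoeffding's inequality and (A.3) now give
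$$e(1/N)^2\le\Lambda N^{-1/2}.$$

**Step 2: smoothing.** Take $h=32\Lambda/N$, with $\Lambda$ as in the bound on $d$. On $[0,1]$, put
$$\tilde D(x)=\min\Big(1,\frac xh,\frac{1-x}h\Big)\,\frac1h\int_x^{x+h}D,\qquad \tilde f=\tilde D',\qquad r=D-\tilde D .$$
Then $\tilde D(0)=\tilde D(1)=0$ and $|\tilde f|\le2d(2h)/h\le\frac12$. Moreover, $\|r\|_\infty\le3h$, and Step 1 gives
$$\|\tilde f\|_2^2\le e(h)^2+2h\le\Lambda N^{-1/2},\qquad \|r\|_2^2\lesssim h^2e(h)^2+h^3\le\Lambda N^{-5/2}. \tag{C.2}$$
Let $H(k)$ be the sum of the squared moduli of the Fourier coefficients of $\tilde f$ at frequencies of absolute value at most $k$.

**Step 3: a partition chosen by noise.** Fix $1\le k\le N^{3/4}$ and let $m=\lceil8k\log N\rceil$. Arrange the ranks on a circle, and let $M_m^\circ$ be the best score of a partition into $m$ arcs. Then $M_m\le M_m^\circ\le M_{m+1}$.

Draw $\xi\sim P_0$, and choose $\mathcal I$ uniformly among its optimal circular partitions. The law of $(\xi,\mathcal I)$ is invariant under rotation and under $\xi\mapsto-\xi$.

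Call a cell *short* if its length is at most $(N/m)\log N$. At most $m/\log N$ cells are not short. Remove them, together with any cell that wraps around. On the events of Lemma C.1, this removes score $O(m)$ and leaves $O(m/\log N)$ strings of consecutive cells.

Let $L$ be the total length of these strings. Lemma C.1(i) and the log-sum inequality give
$$T^{\mathcal I}(\xi)\le\tfrac m2\log(L/m)+O(m\log\log N).$$
Lemma C.1(ii) gives $T^{\mathcal I}(\xi)\ge\frac m2\log(N/m)-O(m\log\log N)$. Hence $L\ge N/\mathrm{polylog}$. Each rank therefore lies in a short cell with probability at least $1/\mathrm{polylog}$.

**Step 4: adding the smoothed signal.** Draw ordered uniform positions independently of $(\xi,\mathcal I)$, and write $\tilde f_i=\tilde f(U_{(i)})$. Independently for each $i$, let $\tilde Z_i=\operatorname{sign}\tilde f_i$ with probability $|\tilde f_i|$, and $\tilde Z_i=\xi_i$ otherwise. Then $\tilde Z\sim P_{\tilde f}$.

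Let $a_C$ and $b_C$ be the cell averages of $\tilde f_i$ and $(1-|\tilde f_i|)\xi_i$. Jensen's inequality, the sign symmetry and the convexity of $\phi(u)-u^2/2$ give
$$ET^{\mathcal I}(\tilde Z)\ge E\sum_C|C|\,\frac{\phi(b_C+a_C)+\phi(b_C-a_C)}2\ge E\sum_C|C|\{\phi(b_C)+a_C^2/2\}.$$

By convexity, $|C|\phi(b_C)\ge t_C(\xi)-\phi'(\bar\xi_C)\sum_{i\in C}|\tilde f_i|\xi_i$. Let $C(i)$ be the cell containing rank $i$. By rotation invariance, $E\{\phi'(\bar\xi_{C(i)})\xi_i\}$ does not depend on $i$, so it is $O(m\log^2N/N)$. Since the positions are independent of $(\xi,\mathcal I)$,
$$E\sum_C|C|\phi(b_C)\ge E_0M_m^\circ-O(m\|\tilde f\|_1\log^2N).$$

Next consider all $N$ circular cells of a fixed short length $l$. Condition on the two positions flanking a cell. The mean of $a_C$ is then the average of $\tilde f$ over the arc between them. For a uniformly chosen cell, this arc has a uniform starting point, independent of its length. Its mean length is $(l+1)/N\le1/(4k)$, so the length is at most $1/(2k)$ with probability at least $\frac12$.

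Averaging over such an arc multiplies each Fourier coefficient of frequency at most $k$ by a factor of modulus at least $2/\pi$. By Parseval's identity, $\sum_{|C|=l}Ea_C^2\gtrsim NH(k)$. Weight this by the probability that a given rank lies in a cell of length $l$, and sum over short lengths. Step 3 and (C.2) yield
$$ET^{\mathcal I}(\tilde Z)\ge E_0M_m^\circ+NH(k)/\mathrm{polylog}-\Lambda mN^{-1/4}. \tag{C.3}$$

**Step 5: restoring the fine structure.** Under $\tilde f$, the two groups have distribution functions $u\pm\tilde D(u)$. Move each observation to the same quantile of $u\pm D(u)$. This produces $Z\sim P_f$ and preserves the order within each group.

Take a positive observation of quantile $a$ and a negative one of quantile $b$, and put $u=(a+b)/2$. Their order changes only if $(a-b)/2$ lies between $D(u)$ and $\tilde D(u)$. Such pairs $(a,b)$ have area at most $2\|r\|_1$. As $|\tilde f|\le\frac12$, the corresponding pairs of original positions have area at most $8\|r\|_1$, and the two positions differ by at most $4\|r\|_\infty$.

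Call a pair of positions *bad* if it belongs to this set for either assignment of opposite labels. Let $\beta_j$ count the bad pairs that straddle gap $j$. It depends only on the positions, so it is independent of $\mathcal I$. Further,
$$E\sum_j\beta_j\lesssim N^2\|r\|_1(1+N\|r\|_\infty)\le\Lambda N^{3/4}.$$

The $j$th partial sums of $Z$ and $\tilde Z$ differ by at most $2\beta_j$. Each gap is cut with probability $m/N$, and each score is $O(\log N)$-Lipschitz in its cell sum. Thus (C.3) also holds with $Z$ in place of $\tilde Z$.

**Step 6: conclusion.** Merging two cells shows that $E_0M_{m+1}\le E_0M_m+O(\log N)$. Therefore
$$E_fM_{m+1}-E_0M_{m+1}\ge NH(k)/\mathrm{polylog}-\Lambda(1+mN^{-1/4}).$$
By Lemma A.1(iv), $H(k)\le\Lambda(\sqrt k+kN^{-1/4})/N$. For $k>N^{3/4}$, the same bound follows from (C.2). Finally, Parseval's identity gives
$$e(1/k)^2\lesssim\sum_{i\ge0}4^{-i}H(2^ik)+k^2\|r\|_2^2+k\,d(1/k)^2,$$
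where the last term covers increments that straddle $0$ or $1$. Each term satisfies the bound in (C.1). ∎

## Appendix D. Proof of Theorem 2.1

We need a condition under which every rank test fails. In the next lemma, $f$ is stretched to $[0,n]$, and $D$, $d$ and $e$ refer to the stretched function. Stretching multiplies lengths, $d$ and $e^2$ by $n$.

**Lemma D.1.** *Let $n$ be sufficiently large and $\eta=\log^{-3}n$. Let $w(h)=\min\{1,(h/h_0)^\theta,h/\eta\}$, where $h_0\ge1$ and $\frac14\le\theta\le1$. Suppose that*
$$d(h)\le\eta w(h)\qquad(0<h\le1), \tag{D.1}$$
$$e(k,k^2)+\sum_{j\ge1}w(2^{-j}k)\,e(2^{-j}k,k^2)\le\eta w(k)\qquad(1\le k\le\sqrt n). \tag{D.2}$$
*Then every rank test $\varphi$ on $n$ observations satisfies $(E_f\varphi)^2\le10nE_0\varphi$.*

*Proof.* The function $w$ is nondecreasing and $w(h)/h$ is nonincreasing. On $(0,1]$, $w(h)/h^{1/4}$ is nondecreasing. For a vector function $v$ on $\mathbb R$, define
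$$\|v\|_w=\max\Big\{\sup_t\|v(t)\|,\ \sup_{t,\,h>0}\frac{\|v(t+h)-v(t)\|}{w(h)}\Big\}.$$
Put $\pi_a(u)=u^a\exp(-u)/a!$. Let $\mathcal Kv=(q_a)_{0\le a<n}$, where
$$q_a(t)=\int_0^\infty\pi_a(u)f(t+u)v(t+u)\,du .$$
We first show that $\|\mathcal Kv\|_w\le\frac12\|v\|_w$. Assume $\|v\|_w\le1$, put $g=fv$, and let $G$ be a primitive of $g$.

**Step 1: multiplication by $f$.** As in Young (1936), approximate $\int_x^{x+u}fv$ by freezing $v$ at the left endpoints of $2^j$ equal pieces. Successive approximations differ by $2^{j-1}$ terms. Each term is an increment of $v$ times an increment of $D$, both over length $2^{-j}u$. Minkowski's inequality and (D.2) give
$$e_g(k,k^2)\le\eta w(k)\qquad(1\le k\le\sqrt n).$$
For $h\le1$, freeze $v$ on $J=\lceil\eta^{-4/5}\rceil$ equal pieces instead. By (D.1),
$$\|G(t+h)-G(t)\|\le Jd(h/J)+hw(h/J)\lesssim\eta^{1/5}w(h).$$

**Step 2: convolution.** We have $q_0(t)=\int_0^\infty\exp(-u)\{G(t+u)-G(t)\}\,du$ and $q_0'=q_0-g$. Hence $\|q_0(t)\|\lesssim\eta^{1/5}w(1)$ and $\|q_0\|_w\lesssim\eta^{1/5}$.

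Group the other indices into blocks $k^2\le a<4k^2$, with $k\le\sqrt n$ a power of two. We have $\pi_a'=\pi_{a-1}(1-u/a)$ and, for $a\ge2$, $\pi_a''=\pi_{a-2}\{(u-a)^2-a\}/\{a(a-1)\}$. Stirling's formula gives, within a block,
$$|\pi_a^{(i)}(u)|\lesssim k^{-1-i}\exp(-c|u-a|/k)\qquad(i=0,1,2).$$

For $i=1,2$ and $a\ge i$, integration by parts gives $q_a^{(i-1)}(t)=\pm\int_0^\infty\pi_a^{(i)}(u)G(t+u)\,du$. This kernel has integral zero, so we may subtract $\int_0^\infty\pi_a(u')G(t+u')\,du'$ from $G(t+u)$. Apply Cauchy–Schwarz and sum over the block:
$$\begin{aligned}\sum_a\|q_a^{(i-1)}(t)\|^2&\lesssim k^{-1-2i}\int_0^\infty\!\!\int_0^\infty\exp\Big(-\frac{c|u-u'|}k-\frac{cu}{k^2}\Big)\|G(t+u)-G(t+u')\|^2du\,du'\\&\lesssim k^{2-2i}e_g(k,k^2)^2 .\end{aligned}$$
For the last inequality, split the range of $u$ into windows of length $k^2$, and each increment into steps of length at most $k$. The omitted derivative is $q_1'=q_1-q_0$.

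Each block thus has norm $O(\eta^{1/5}w(k))$, and its derivative has norm $O(\eta^{1/5}w(k)/k)$. Note that $w(k)\min(1,h/k)\le w(h)$. Summing squares over the $O(\log n)$ blocks gives $\|\mathcal Kv\|_w\lesssim\eta^{1/5}\sqrt{\log n}$. This tends to zero, which proves the contraction.

**Step 3: the likelihood of the ranks.** Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, with conditionally independent labels of means $f(\tau_i)$. Let $Q$ be the law of the first $n$ labels. Parseval's identity on $\{-1,1\}^n$ gives
$$E_0(dQ/dP_0)^2=\sum_{I\subset\{1,\dots,n\}}\Big(E\prod_{i\in I}f(\tau_i)\Big)^2 .$$
For $I=\{i_1<\dots<i_r\}$ and $i_0=0$, the expectation on the right is the coordinate $(i_j-i_{j-1}-1)_{j\le r}$ of $(\mathcal K^r1)(0)$. The sum is therefore at most $\sum_{r\ge0}4^{-r}=\frac43$.

Exactly $n$ points fall in $[0,n]$ with probability at least $\exp(-1)/\sqrt n$. Given this event, the labels have law $P_f$. Cauchy–Schwarz completes the proof, since $\frac43\exp(2)<10$. ∎

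*Proof of Theorem 2.1.* Let $n=n_*\lceil c_1\log(2n_*)\rceil$, with $c_1$ a large constant. Split $n$ observations at random into groups of size $n_*$. Apply the test that defines $n_*$ to each group and take a majority vote. This is a rank test with level at most $1/(100n)$ and power at least $\frac12$. The conclusion of Lemma D.1 is therefore false.

Put $\varepsilon=\log^{-20}n$. We show that if either assertion of the theorem fails, the hypotheses of the lemma hold.

*Summation.* Lemmas A.1(iv) and B.1, with $m=n$, give $e(1/n)^2\le\Lambda\sqrt n/N$. After stretching, and for large $A$, this gives $e(1)^2\le\varepsilon$.

Take $h_0=1$ and $\theta=\frac14$. Since $\Delta_uD$ is 2-Lipschitz, $d(1)^3\lesssim e(1)^2$. Hence $d(h)\le\min(h,\eta^{4/3})\le\eta w(h)$ for $h\le1$, which is (D.1). The monotonicity properties of $e$ bound each term on the left of (D.2) by $2\sqrt\varepsilon/\eta$. Here $w(k)=1$.

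*Maximization.* Take $h_0=n^{1/3}$ and $\theta=\frac12$. After stretching, and for large $A$, Proposition C.2 gives
$$d(h)^2\le\varepsilon h/h_0\quad(h>0),\qquad e(h)^2\le\varepsilon h_0/h\quad(\eta^2/h_0\le h\le h_0).$$
The first bound and $d(h)\le h$ give (D.1).

For $k\le h_0$, use $e(h,k^2)\le kd(h)/h$. Each term in (D.2) is then at most $\sqrt\varepsilon\,w(k)$. For $k>h_0$ we have $w(k)=1$. The second bound and the monotonicity properties of $e$ give $w(h)e(h)\le2\sqrt\varepsilon$ for all $h$.

In both cases, each term in (D.2) is at most $2\sqrt\varepsilon\,w(k)/\eta$. Since $e(h,k^2)\le k$, the terms with $2^{-j}k<n^{-2}$ sum to at most $2n^{-3/2}/\eta$. There are $O(\log n)$ other terms, and $w(k)\ge n^{-1/6}$. Thus (D.2) holds, a contradiction. ∎

## Appendix E. Proof of Theorem 2.2

### E.1 The summation test

Put $\epsilon=N^{-2/3}$. For $f_1$, we have $\|\Delta_uD\|_2^2\lesssim\epsilon\min(u,\epsilon)^2$. Hence
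$$e(1/m)^2\lesssim\min(\epsilon,\epsilon^3m^2)\le\epsilon^{3/2}\sqrt m=\sqrt m/N .$$
The last term of (B.1) is $O(N\epsilon^3)$. Thus $\delta_m\lesssim\sqrt m\log N$, and Lemma B.2 applies.

On the other hand, $d(\epsilon/2)=\epsilon/2$. This violates the first bound of Proposition C.2 at every sample size above $N^{2/3}\log^A(N/\alpha)$. Item 1 follows. ∎

### E.2 The maximization test

We show that about $\sqrt m$ extra cells change the null tail of $M_m$ only by a factor $\exp(\mathrm{polylog})$, up to a negligible error. The idea of moving a statistic by a small change of measure is in the spirit of Chatterjee (2019).

**Lemma E.1.** *Fix $a>0$. There is $a'$ with the following property. If $\log^{a'}N\le m\le N/2$ and $q=\lceil\sqrt m\log^aN\rceil$, then for every threshold function $b$,*
$$P_0\{M_{m+q}\ge b(N_1)\}\le\exp(\mathrm{polylog})\,P_0\{M_m\ge b(N_1)\}+N^{-9}.$$

*Proof.* Put $r=q\lceil\log N\rceil$ and $l=\lceil\log_2(N/m)+B\log\log N\rceil$, with $B$ a large constant.

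We rearrange $Z\sim P_0$ as follows. Remove a stretch $J$ of $rl$ consecutive labels, to be chosen below. Sort these labels into $r-1$ constant pieces of length $l$ and a remainder of length $l$. Interleave the constant pieces uniformly at random with the retained sequence, and append the sorted remainder. Call the result $Z^*$. It has the same $N_1$ as $Z$.

**Step 1: $M_m(Z^*)\ge M_{m+q}(Z)$ on the event of Lemma C.1(i).** Start from an optimal partition into $m+q$ cells. Removing $J$ and isolating the new runs adds at most $2r+1$ cells. The runs score $rl\log2$ in total, which is the most that any cells inside $J$ can score.

Suppose first that $lm/N\ge10$. By averaging, some stretch $J$ contains at least $5r-1$ whole cells. With this choice, at most $m$ cells remain and no score is lost.

Now suppose that $lm/N<10$. By Lemma C.1(i), the total score is at most $(m+q)\tau$, where $\tau=\frac12\log(N/m)+O(\log\log N)$. First merge $2r+q+2$ consecutive cells, choosing the lowest-scoring of $\lfloor(m+q)/(2r+q+2)\rfloor$ disjoint such groups. For large $a'$, this costs at most $2r\tau+O(r)$. It leaves $m-2r-1$ cells.

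By averaging again, we can choose $J$ so that the cells and parts of cells inside it score at most $4r(lm/N)\tau+28\log N$. If $N/m\ge\log^2N$, then $(lm/N)\tau=O(1)$. Otherwise $\tau=O(\log\log N)$. In both cases the removal costs $O(r\log\log N)$, with a constant independent of $B$. The net gain is at least
$$rl\log2-2r\tau-O(r\log\log N),$$
which is positive for large $B$.

**Step 2: the law of $Z^*$.** Put $\lambda=N2^{-l}$, so that $\lambda\ge m/\mathrm{polylog}$. Let $V(z)$ be the larger of the numbers of entirely positive and entirely negative windows of length $l$ in $z$. Split the windows into $l$ classes of disjoint windows, and apply Bernstein's inequality to each class. Except with probability $N^{-10}$,
$$V(Z^*)\le V(Z)+3rl\le\bar V:=\lambda\,(1+\mathrm{polylog}/\sqrt m).$$

Fix the location of $J$ and its number of positive labels. There are at most $N^2$ choices. Each determines the remainder and the numbers $r_+$ and $r_-$ of constant pieces of each sign, with $r_++r_-=r-1$.

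Every retained sequence has probability $2^{-(N-rl)}$, and there are at least $(N-rl)^{r-1}/(r_+!\,r_-!)$ interleavings. A sequence $z$ with $V(z)\le\bar V$ arises from at most $\bar V^{r-1}/(r_+!\,r_-!)$ pairs of a retained sequence and an interleaving. For such $z$,
$$\frac{P(Z^*=z)}{P_0(z)}\le N^2\,2^l\Big(\frac{2^l\bar V}{N-rl}\Big)^{r-1}\le N^2\,2^l\Big(1+\frac{\mathrm{polylog}}{\sqrt m}\Big)^{r}\le\exp(\mathrm{polylog}).$$
Together with Step 1, this proves the lemma. ∎

We now prove item 2.

**The sample size $n_*(f_2)$.** Take $n=\lceil c_2s/\mu^2\rceil$ observations, with $c_2$ a large constant, and put $K=n/s$. Consider $\sum_i\omega_iZ_i$, where $\omega_i=\operatorname{sign}f_2(i/(n+1))$. Its variance is at most $K+1$ under $P_0$, and also under $f_2$ given the positions.

For $i\le K+1$, the variable $(n+1)U_{(i)}$ has mean $i$ and variance $O(K)$. The function $f_2$ has $2s+1$ breakpoints. By Chebyshev's inequality, the expected number of nonzero $\omega_i$ that differ from $\operatorname{sign}f_2(U_{(i)})$ is $O(s\sqrt K)=o(K)$. With probability tending to one, the conditional mean of the statistic is therefore at least $\mu K/2\ge\frac12\sqrt{c_2K}$. Thus $n_*(f_2)\le n\lesssim N^{3/4}\log^2N$.

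**Cell scores under $f_2$.** Return to sample size $N$. The sum $\sum_if_2(U_i)1\{U_i\le x\}$ has mean between $0$ and $\mu s^2$, and variance at most $\mu^2s^3$. It is monotone in $x$ between breakpoints. By Bernstein's inequality, except with probability $N^{-10}$, every cell satisfies
$$\Big|\sum_{i\in C}f_2(U_{(i)})\Big|\le\mu\min(|C|,4s^2)\le\frac{2\sqrt{|C|}}{\log N},$$
and at most $2N/s$ positions lie in $[0,1/s]$. Lemma C.1(i) thus applies conditionally on the positions.

Let $a$ be a large constant, and take $q$ and $a'$ as in Lemma E.1.

**Small $m$.** If $m<\log^{a'}N$, the observed $M_m$ is at most $14m\log N$. This value is exceeded whenever the first $\lceil21m\log N\rceil$ labels are positive. For typical $N_1$, that event has conditional null probability at least $\exp(-\mathrm{polylog})$, as required.

For each larger $m$, we construct a rearrangement $Z'$ of $Z$ with two properties:

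- its likelihood ratio has null second moment at most $6$;
- $M_{m+q}(Z')\ge M_m(Z)$, except with probability $N^{-9}$.

**The case $m\ge s^2$.** Divide $[0,1]$ into $s^2$ equal slots, of which the first $s$ carry the bumps. Independently for each $j\le s$, move the $j$th bump, with its observations, to a uniform slot among $(j-1)s+1,\dots,js$. Keep the other slots in order.

This cuts $Z$ at no more than $2s$ places and permutes the pieces. Since $2s\le q$, we get $M_{m+q}(Z')\ge M_m(Z)$. Two independent placements have inner product $\mu^2s^{-2}$ times a binomial$(s,1/s)$ count. Since $N\mu^2s^{-2}\le1$, the second moment is at most $\{1+(\exp(1)-1)/s\}^s\le6$.

**The case $\log^{a'}N\le m<s^2$.** Permute the labels of the observations in $[0,1/s]$ uniformly at random. Since $f_2$ has integral zero there, $Z'\sim P_0$.

Suppose that $j$ cells of an optimal partition of $Z$ lie entirely in this window. Merge the first $j+1$ cells. The remaining cells are unaffected by the permutation, so Lemma C.1(i) gives
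$$M_{m-j}(Z')\ge M_m(Z)-\tfrac j2\log\frac{2N}{sj}-O(j\log\log N+\log N),$$
where the middle term is zero if $j=0$. Now add $j+q$ cells, using Lemma C.1(ii) for $Z'$. We obtain
$$M_{m+q}(Z')-M_m(Z)\ge q-\tfrac j2\log\frac{m\,\mathrm{polylog}}{sj}-O(\log N),$$
where the power of the logarithm does not depend on $a$. We have $j\log(y/j)\le y$ for all $j$, and $m/s\le\sqrt m$. The right side is therefore nonnegative for large $a$.

**Conclusion.** Put $\alpha_N=\exp(-\log^AN)$. The event $\{p_m\le\alpha_N\}$ has the form $\{M_m\ge b(N_1)\}$, and its null probability is at most $\alpha_N$. Rearrangement preserves $N_1$. Cauchy–Schwarz and Lemma E.1 thus give, for large $A$,
$$P_{f_2}(p_m\le\alpha_N)\le\big[6\{\exp(\mathrm{polylog})\,\alpha_N+N^{-9}\}\big]^{1/2}+N^{-9}\le N^{-4}.$$
A union bound over $m$ completes the proof. ∎

## Appendix F. Proof of Theorem 2.3

Suppose that the maximization test has power below $0.95$ at some $N\ge n\log^A(n/\alpha)$. For $m\le\sqrt n$ we have $mN^{-1/4}\le\sqrt m$. For large $A$, Proposition C.2 therefore gives
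$$d(h)^2\le h/n\quad(h>0),\qquad e(1/m)^2\le\sqrt m/n\quad(m\le\sqrt n).$$

Apply (B.1) at sample size $n$. Since $D(0)=D(1)=0$, the bound on $d$ makes its last term $O(1)$. Hence $\delta_m\lesssim\sqrt m\log n$ for all $m\le\sqrt n$. By Lemma B.2, the summation test at level $\exp(-\log^An)$ has power at most $1/n<0.05$. This contradicts the hypothesis. ∎
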